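# From Samples to Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bacchus, Grove, Halpern, and Koller proposed deriving patterns of statistical reasoning, such as ignoring irrelevant information and generalizing from a sample, from a single prior on finite worlds. We ask how far this can be done for vocabularies of unary predicates. None of their three methods carries a correlation from a sample to the rest of the population. We construct a method that does. It generalizes all joint statistics reported for a sample, provided that the sample is a positive fraction of the domain and that the reported predicates neither define the sample nor occur elsewhere in the knowledge base. It also supports direct inference, specificity, and conditional irrelevance, and is unaffected by unused vocabulary. Its prior depends on the domain size, and we show that this is unavoidable.

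We then prove that the next step is impossible. *Post-stratification* generalizes from a biased sample one stratum at a time. With seven predicates, no prior supports both post-stratification and conditional irrelevance. This holds however the prior depends on the domain size, even if one fixed predicate marks the sample and every stratum is sampled. Finitely many instances of the two patterns already conflict, so the result also applies to preferential nonmonotonic logics.

## 1 Introduction

An agent's statistical knowledge usually comes from a sample, while its decisions concern individuals outside the sample. Suppose that a doctor knows the following:

**A** 10% of the population was surveyed.

**B** Half of those surveyed smoke.

**C** Among those surveyed, 90% of smokers and 10% of nonsmokers cough.

**D** Dana smokes and was not surveyed.

The natural degree of belief that Dana coughs is 0.9.

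Bacchus, Grove, Halpern, and Koller (BGHK92) obtain degrees of belief by placing a prior on the worlds of size $N$, conditioning on the knowledge base, and letting $N$ grow. The attraction of this approach is that reasoning patterns become theorems about one prior, and so cannot contradict each other. They study three priors: *random worlds*, *random structures*, and *random propensities*. All three give Dana's cough probability 0.5. The first two ignore the survey. The third learns how common smoking and coughing are, but not that they go together.

Is this a defect of three particular priors, or of the approach? We consider three patterns.

**Irrelevance:** If the knowledge base connects two sets of predicates only through a third set, they should be taken to be independent given the third. If we know the rate of coughing among smokers and among nonsmokers, and nothing else about coughing, then a smoker's height should not matter.

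**Sampling:** If everything known about some predicates consists of their statistics in a sample, those statistics should be taken to hold elsewhere. This includes correlations, as in **A**–**D**.

**Stratified sampling:** A sample may be known to overrepresent some kinds of individuals. If every kind has been sampled, and coughing has been observed only in the sample, then the rate observed for each kind should be used for the unsampled individuals of that kind. This is post-stratification (HS79), and it rests on the usual default assumption that data are missing at random (Rub76).

We make these patterns precise in Section 2, for unary vocabularies and statistics with rational bounds. There are two main results.

First, irrelevance and sampling are compatible (Theorem 6). Both follow from one explicit prior, the *random-aspects* method, which treats all predicates alike. It has a simple characterization: split the predicates into as many independent groups as the knowledge base permits, and then maximize independence within the groups.

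Second, irrelevance and stratified sampling are incompatible (Theorem 9). Each is supported by some prior, but over seven predicates no prior supports both. We assume no symmetry, no form of indifference, and no connection between different domain sizes. So no choice of prior, and no hybrid of priors, can deliver all three patterns.

The closest earlier work is (BGHK92) and its successors. Koller and Halpern (KH96) establish irrelevance properties for random propensities, and (BGHK96) identifies learning from samples as an unresolved difficulty. The connection between random worlds and maximum entropy is developed in (GHK94). Our prior groups predicates by different classifications of the individuals, an idea taken from CrossCat (MSJ+16). What we add is a separation of scales that turns tendencies into limiting certainties. The impossibility proof uses Adams's notion of an inconsistent set of defaults (Ada75) and von Neumann's use of majority voting to control noise (vN56). Robins and Ritov (RR97) found a different difficulty for Bayesian treatments of biased samples. Theirs arises from high-dimensional covariates, whereas we have just 32 strata, each sampled without limit.

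## 2 The Three Principles

A vocabulary consists of constants and a set $\Phi$ of $k$ unary predicates. A *world* of size $N$ interprets it over $\{1,\dots,N\}$. An *atom* is an assignment of truth values to $\Phi$, and $\Delta$ is the simplex of distributions on atoms. The *profile* $p_w\in\Delta$ of a world $w$ gives the proportion of individuals in each atom.

We regard predicates as $\{0,1\}$-valued random variables under a profile $p$. For $X\subseteq\Phi$, we write $p_X$ for the marginal and $x$ for an assignment to $X$. The $\ell_1$ distance is $|p-q|$.

A *knowledge base* is a Boolean combination of constant-free first-order sentences and assertions $\|\varphi\mid\psi\|\in[\alpha,\beta]$. Here $\varphi,\psi$ are Boolean combinations of predicates and $\alpha\le\beta$ are rational. The assertion means
$$\alpha\, p_w(\psi)\le p_w(\varphi\wedge\psi)\le\beta\, p_w(\psi).$$
This covers exact statistics, and approximate statistics with any fixed rational tolerance. Facts about constants are conjoined separately. Limits in $N$ are taken through the sizes at which the conditioning sentence is satisfiable, and we assume that there are infinitely many.

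A *method* gives, for each vocabulary and each $N$, a distribution $\Pr_N$ on worlds that is positive everywhere once $N$ is large. In the three methods of (BGHK92), and in ours, constants denote uniformly random individuals, independently of each other and of the predicates. Then
$$\Pr\nolimits_N(\varphi(c)\mid KB\wedge\psi(c))=\frac{\mathrm E[\,p_w(\varphi\wedge\psi)\mid KB\,]}{\mathrm E[\,p_w(\psi)\mid KB\,]}.\tag{1}$$
Beliefs about an individual thus follow from beliefs about the profile, and we state the principles in terms of the profile.

Each principle identifies certain *data*, the proportions that the knowledge base may discuss. It also gives a map $T$ that completes the data of $p$ to a profile $Tp$ with the same data.

**(I) Irrelevance.** Partition $\Phi$ into $X,Y,Z$, where $Z$ may be empty. Let $KB=KB_1\wedge KB_2$, where $KB_1$ mentions only $X\cup Z$ and $KB_2$ mentions only $Y\cup Z$. The data are $p_{X\cup Z}$ and $p_{Y\cup Z}$, and
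$$Tp(x,y,z)=p(y,z)\,p(x\mid z),$$
taken to be $0$ when $p(z)=0$.

**(S) Sampling.** Partition $\Phi$ into $X,Y$, and let the sample be defined by a Boolean combination $\psi$ of predicates in $Y$. Let $KB=KB_1\wedge KB_2$, where $KB_1$ is a Boolean combination of assertions $\|\varphi\mid\varphi'\wedge\psi\|\in[\alpha,\beta]$ with $\varphi,\varphi'$ over $X$, and $KB_2$ mentions only $Y$. We require that $KB$ entail $p_w(\psi)\ge\gamma$ for some fixed $\gamma>0$. The data are $p_Y$ and the numbers $p(x\mid\psi)$, and
$$Tp(x,y)=p(y)\,p(x\mid\psi).$$

**(SS) Stratified sampling.** Fix once and for all a predicate $S$ that marks the sample. Let $P$ be another predicate, and let $Z=\Phi\setminus\{P,S\}$. Let $KB=KB_1\wedge KB_2$, where $KB_1$ is a Boolean combination of assertions $\|\varphi\mid\varphi'\wedge S\|\in[\alpha,\beta]$, and $KB_2$ does not mention $P$. We require that $KB$ entail $p_w(z,S{=}1)\ge\gamma$ for all $z$ and some fixed $\gamma>0$. The data are $p_{Z\cup\{S\}}$ and $p(\cdot\mid S{=}1)$, and
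$$Tp(P{=}t,z,s)=p(z,s)\,p(P{=}t\mid z,S{=}1).$$

In each case we call $(KB,T)$ an *instance*. A method *satisfies* a principle if, for every instance and every $\varepsilon>0$,
$$\Pr\nolimits_N(\,|p_w-Tp_w|<\varepsilon\mid KB\,)\to1 .$$
The map for (I) is continuous on $\Delta$. The other two are continuous wherever the classes on which they condition have positive proportion. For our example, take $X=\{\mathit{Smokes},\mathit{Coughs}\}$ and $\psi=\mathit{Surveyed}$. Then (S) and (1) give the answer 0.9.

We shall need to know that $Tp$ can be approximated by an actual world.

**Lemma 1:** *If $(KB,T)$ is an instance and $w$ is a model of $KB$ of size $N$, then some model $w'$ of size $N$ has the same data and satisfies $|p_{w'}-Tp_w|=O(1/N)$.*

**Proof:** At a given size, the data decide $KB$, so it suffices to preserve them. Given nonnegative integer row sums $r_x$ and column sums $s_y$ with common total $n>0$, there is a nonnegative integer table with these sums and entries $r_xs_y/n+O(1)$. To obtain it, round down, and add any table having the remaining, bounded, row and column sums.

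For (I), use such a table for each $z$. For (S), use one for the individuals in $\psi$, and divide each $Y$-atom outside $\psi$ in the rounded proportions $p_w(x\mid\psi)$. For (SS), keep the sample unchanged, and divide the unsampled part of each stratum in the rounded sample proportions. ∎

Call a method *size-independent* if there is one probability measure $\rho$ on $\Delta$ such that, for every $N$, the atoms of the individuals are independent draws from a distribution $q$ chosen according to $\rho$. The three methods of (BGHK92) are of this kind, as are Carnap's (Car52).

**Proposition 2:** *With at least three predicates, no size-independent method satisfies (S).*

**Proof:** Apply (S) with $X=\{\mathit{Coughs}\}$, taking both $\psi$ and $KB$ to be trivially true. Since $p_w$ converges in distribution to $\rho$, coughing is independent of the other predicates under $\rho$-almost every $q$.

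Now let $KB$ be **A**–**C**. Condition on $q$, on the set of surveyed individuals, and on their atoms. This decides $KB$. When $KB$ holds, the other $9N/10$ individuals are independent draws from a distribution in which smoking and coughing are independent. By Chebyshev's inequality, their profile converges in probability to that distribution, uniformly in what we conditioned on. But (S) requires them to show the correlation in **C**. ∎

## 3 The Random-Aspects Method

Think of an *aspect* as one way of sorting individuals into kinds, and of a predicate as a set of kinds under one aspect. For $N\ge3$, put
$$m=\lceil N/\ln^2N\rceil,\qquad L=\lceil e^{N/\ln N}\rceil,\qquad\lambda=\ln L .$$
The distribution $\Pr^a_N$ is generated as follows, with all choices uniform and independent.

1. Choose $L$ aspects, each a function from $\{1,\dots,N\}$ to a set of $m$ kinds.
2. For each predicate, choose one of the $L$ aspects, a number in $\{0,\dots,m\}$, and a set of that many kinds. The predicate holds of the individuals that its aspect maps into its set.
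3. Choose an individual for each constant.

Step 2 applies random propensities to kinds instead of individuals. The numbers are chosen so that
$$\ln N+N/m=o(m),\qquad m=o(\lambda),\qquad\lambda=o(N).$$
Thus it is very unlikely that two predicates share an aspect, but far less likely still that they are substantially correlated without sharing one.

Every world has positive probability once $m\ge2$ and $L\ge k$. The prior is invariant under renaming individuals, renaming predicates, and negating a predicate. Adding symbols does not change the distribution of the old ones, so degrees of belief do not depend on unused vocabulary.

### 3.1 Characterizing the Method

Let $H$ denote entropy and $\mathrm{KL}$ relative entropy. For a partition $\pi$ of $\Phi$, define
$$D_\pi(p)=\sum_{B\in\pi}H(p_B)-H(p).$$
This is nonnegative, and vanishes exactly when the blocks of $\pi$ are independent under $p$. Let $M(p)$ be its value for the partition into singletons, and define $M(p_B)$ likewise. Then $M(p)=D_\pi(p)+\sum_{B\in\pi}M(p_B)$. Finally, let
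$$g(p)=\max\{|\pi|:D_\pi(p)=0\}$$
be the largest number of independent groups.

For a nonempty compact $K\subseteq\Delta$, let $K^*$ consist of the points of $K$ that maximize $g$ and, subject to that, minimize $M$. The maximizers of $g$ form a closed set, so $K^*$ is nonempty and compact.

**Theorem 3:** *Let $K_N$ be the set of profiles of the size-$N$ models of a knowledge base $KB$. Let $N$ run through sizes along which $K_N$ is nonempty and converges to a compact set $K$ in the Hausdorff metric. Then, under $\Pr^a_N(\cdot\mid KB)$, the distance from $p_w$ to $K^*$ tends to $0$ in probability.*

By compactness, every infinite set of sizes at which $KB$ is satisfiable contains such a sequence.

We use two standard estimates (CT06, Chapter 11), both uniform over the polynomially many profiles of $n$ individuals. There are $e^{nH(p)+O(\ln n)}$ assignments of atoms with profile $p$. The probability that $n$ independent draws from $q$ have profile $p$ is $e^{-n\mathrm{KL}(p\|q)+O(\ln n)}$.

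**Lemma 4:** *Uniformly over the profiles $p$ of size-$N$ worlds, the probability that $p_w=p$ and that the choice of aspects groups the predicates according to $\pi$ is*
$$\exp\big(-(k-|\pi|)\lambda-(N-m)D_\pi(p)-mM(p)+o(m)\big).$$

**Proof:** The grouping $\pi$ has probability $L(L-1)\cdots(L-|\pi|+1)/L^k$, which is $e^{-(k-|\pi|)\lambda+O(1)}$.

The predicates in a block $B$ determine a profile $q_B$ on the $m$ kinds. A particular set of $j$ kinds is chosen with probability $1/\big((m+1)\binom mj\big)$. By the first estimate, $q_B$ therefore has probability $e^{-mM(q_B)+O(\ln m)}$. Given these profiles, the individuals are independent draws from $\bigotimes_Bq_B$, and
$$\mathrm{KL}\big(p\,\big\|\textstyle\bigotimes_Bq_B\big)=D_\pi(p)+\sum_B\mathrm{KL}(p_B\|q_B).$$
There are polynomially many choices of the $q_B$. So it remains to show, uniformly over distributions $r$ on the $d=2^{|B|}$ atoms of $B$, that
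$$\min_q\big[mM(q)+N\,\mathrm{KL}(r\|q)\big]=mM(r)+o(m),$$
where $q$ ranges over profiles on $m$ kinds.

For the upper bound, give each atom $a$ at least $\lceil(m-d)r(a)\rceil$ kinds. Then $q\ge(1-d/m)r$, so
$$|q-r|=O(1/m),\qquad \mathrm{KL}(r\|q)=O(1/m).\tag{2}$$
The bound follows because $M$ is uniformly continuous and $N/m=o(m)$.

The lower bound is immediate if $N\,\mathrm{KL}(r\|q)\ge mk\ln2$, since $0\le M\le k\ln2$. Otherwise Pinsker's inequality gives $|q-r|=O(\sqrt{m/N})$, and hence $M(q)=M(r)+o(1)$. ∎

**Lemma 5:** *If $p_N\in K_N$ and $p_N\to p$ along an infinite set of sizes, then along an infinite subset there are $p'_N\in K_N$ with $|p'_N-p|=O(1/N)$.*

**Proof:** A unary first-order sentence can only compare atom counts with fixed numbers. So the count vectors of the models of $KB$ are defined by a Boolean combination of linear inequalities with integer coefficients. Such a set is a finite union of sets $\{v_0+\sum_{j\ge1} n_jv_j:n_j\in\mathbb N\}$, where the finitely many $v_j$ are nonnegative integer vectors, nonzero for $j\ge1$ (GS66).

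Pass to a subsequence on which $Np_N$ lies in one of these sets and each $n_j/N$ has a limit $t_j$. Let $s_j$ be the coordinate sum of $v_j$. Then $p=\sum t_jv_j$ and $\sum t_js_j=1$, so we may assume that $t_1>0$. For $j>1$, choose $n'_j\ge0$ congruent to $n_j$ modulo $s_1$ and within $s_1$ of $Nt_j$. The integer
$$n_1'=n_1+\sum_{j>1}(n_j-n'_j)s_j/s_1$$
keeps the total size equal to $N$. It follows that $n_1'=Nt_1+O(1)$, which is eventually positive. The coefficients $n'_j$ give the required profile. ∎

**Proof of Theorem 3:** Suppose not. There are only polynomially many pairs of a profile and a grouping. Along a subsequence, we can therefore find a fixed $\pi$ and profiles $p_N\in K_N$ converging to some $p\in K\setminus K^*$, such that $(p_N,\pi)$ has probability at least $N^{-O(1)}\Pr^a_N(KB)$.

Choose $p^*\in K^*$, and $\pi^*$ with $D_{\pi^*}(p^*)=0$ and $|\pi^*|=g(p^*)$. By Lemma 5, along a further subsequence there are $p_N^*\in K_N$ within $O(1/N)$ of $p^*$. Such a change alters entropies by $O(\ln N/N)$, so $ND_{\pi^*}(p^*_N)=o(m)$. Since $\Pr^a_N(KB)$ is at least the probability of $(p_N^*,\pi^*)$, Lemma 4 gives
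$$(k-|\pi|)\lambda+(N-m)D_\pi(p_N)+mM(p_N)\le(k-|\pi^*|)\lambda+mM(p^*)+o(m).$$
Every term on the left is nonnegative. Dividing by $N$ gives $D_\pi(p)=0$, so $g(p)\ge|\pi|$. Dividing by $\lambda$ gives $|\pi|\ge|\pi^*|$. As $p^*$ maximizes $g$, we have $g(p)=|\pi|=|\pi^*|$. Cancelling the terms in $\lambda$ and dividing by $m$ now gives $M(p)\le M(p^*)$. Thus $p\in K^*$, a contradiction. ∎

### 3.2 Properties of the Method

**1) Irrelevance and sampling:** The two stages of the characterization do different jobs. Maximizing $g$ produces sampling, and minimizing $M$ produces irrelevance. The point to check is that the first does not obstruct the second.

**Theorem 6:** *The random-aspects method satisfies (I) and (S) over every unary vocabulary.*

**Proof:** Let $(KB,T)$ be an instance. It suffices to consider a sequence of sizes as in Theorem 3. Lemma 1 and continuity give $T(K)\subseteq K$. We show that $Tp=p$ for all $p\in K^*$. The result then follows from Theorem 3 and continuity. Fix $p\in K^*$ and a partition $\pi$ into $g(p)$ independent blocks.

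For (I), each of $p(x,z)$, $p(y,z)$, and $p(z)$ is a product over the blocks of $\pi$. Hence so is $Tp$, and $g(Tp)\ge g(p)$. The map preserves the proportion of each predicate, and
$$H(Tp)=H(p_{X\cup Z})+H(p_{Y\cup Z})-H(p_Z).$$
So $M(p)-M(Tp)$ is the conditional mutual information $I_p(X;Y\mid Z)$. This is positive unless $Tp=p$, and it cannot be positive because $p\in K^*$.

For (S), call a block *mixed* if it meets both $X$ and $Y$. If no block is mixed, then $p=p_X\otimes p_Y$ and $Tp=p$. Otherwise, consider the partition consisting of

- the blocks contained in $X$;
- the nonempty sets $B\cap Y$ for $B\in\pi$;
- one further block, the union of $B\cap X$ over all mixed $B$.

The marginal $p_Y$ factors over the sets $B\cap Y$. A block contained in $X$ is independent of all other predicates under $p$, and remains so after conditioning on $\psi$. Hence $Tp$ factors over the new partition, which has $|\pi|+1$ blocks. This contradicts $p\in K^*$. ∎

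**2) Deduction, direct inference, and specificity:** Consequences of the knowledge base have probability 1. If $KB$ entails $\|\varphi\mid\psi\|\in[\alpha,\beta]$, then (1) places $\Pr_N^a(\varphi(c)\mid KB\wedge\psi(c))$ in $[\alpha,\beta]$, whatever $KB$ says about larger classes. This argument needs only that $KB$, $\varphi$, and $\psi$ do not mention $c$. So the conclusions of Propositions 1–3 of (BGHK92) hold at each $N$.

**3) Information about an individual:** As in Proposition 4 of (BGHK92), a statistic is inherited regardless of other facts, even facts that place the individual in a vanishingly small class.

**Proposition 7:** *Let $\psi(x)$ mention neither $P$ nor $c$, and let $\theta$ be a sentence not mentioning $P$. Then every limit point of*
$$\Pr\nolimits^a_N\big(P(c)\ \big|\ \|P\mid\psi\|\in[\alpha,\beta]\wedge\psi(c)\wedge\theta\big)$$
*lies in $[\alpha,\beta]$.*

**Proof:** Condition on the constants, on the choices made for all other predicates, and on the aspects that those predicates use. This fixes the set defined by $\psi$, say of size $n$. We need only consider cases in which $\psi(c)\wedge\theta$ holds and some $j/n$ lies in $[\alpha,\beta]$.

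The probability that $P$ chooses an aspect already in use is at most $k/L$. If it chooses a fresh aspect, then given its set of kinds, its values on the individuals are independent and identically distributed. By (2), exactly $j$ of the $n$ individuals then satisfy $P$ with probability at least $e^{-O(N/m+\ln N)}=e^{-o(\lambda)}$. So, given the statistic, the aspect is fresh with probability $1-o(1)$, uniformly. In that case the $n$ individuals are interchangeable, and the probability of $P(c)$ is the expected value of $\|P\mid\psi\|$. ∎

## 4 Understanding the Limits

Stratified sampling must be formulated with care. Suppose that $U$ and $V$ coincide in the sample but are independent outside it, and that $P$ agrees with both in the sample. Stratifying by $U$ alone predicts that $P$ agrees with $U$ everywhere, and stratifying by $V$ alone predicts that it agrees with $V$. This is a form of Goodman's paradox (Goo55).

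Principle (SS) avoids the paradox by using all the other predicates and requiring every stratum to be sampled. It is in fact satisfied by a hybrid of random structures and random propensities.

**Proposition 8:** *Group worlds by $p_{\Phi\setminus\{S\}}$ and the size of $S$. Give equal probability to the groups, and equal probability to the worlds within a group. This method satisfies (SS).*

**Proof:** By counting, a profile $p$ has probability $e^{-NI_p(S;Z,P)+O(\ln N)}$, and
$$I_p(S;Z,P)=I_p(S;Z)+I_p(S;P\mid Z).$$
The first term depends only on the data. On the compact set where all $p(z,S{=}1)\ge\gamma$, the second vanishes exactly when $p=Tp$. It is therefore at least some $\eta>0$ when $|p-Tp|\ge\varepsilon$. Comparing with the world supplied by Lemma 1, each such profile satisfying $KB$ has probability at most $e^{-\eta N+o(N)}\Pr_N(KB)$. There are polynomially many profiles. ∎

So each of (I) and (SS) can be satisfied. They cannot be satisfied together.

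**Theorem 9:** *Over seven unary predicates, one of which is $S$, there are $\varepsilon>0$ and finitely many instances $(KB^1,T^1),\dots,(KB^n,T^n)$ of (I) and (SS) with the following properties. Write $G^j$ for the conclusion $|p_w-T^jp_w|<\varepsilon$.*

*(a) Each $KB^j$ is a conjunction of interval statistics with positive lower bounds, and is satisfiable for all large $N$. In each instance of (I), $X$ is a single predicate.*

*(b) No world satisfies both $\bigvee_jKB^j$ and all the implications $KB^j\Rightarrow G^j$.*

*Consequently, every distribution on worlds that gives each $KB^j$ positive probability satisfies*
$$\sum_{j=1}^n\Pr(\neg G^j\mid KB^j)\ge1 .$$
*In particular, no method satisfies both (I) and (SS) over this vocabulary.*

The idea is that an instance forces worlds near $Tp$ to be much more probable than worlds near $p$, since both fit the same data. We look for a sequence of maps that leads back to its starting point. A periodic orbit is not enough, because each conclusion is only approximate and the errors could accumulate. We need a whole region that is carried into its own interior.

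Let $\Phi=\{S,U,V,P_1,P_2,P_3,P_4\}$, and call $p_{\{S,U,V\}}$ the *base* of $p$.

**Lemma 10:** *There is a set $\mathcal B$ of strictly positive bases, defined by closed rational intervals and having nonempty interior, for which the following holds. Let $\Omega$ be the space of strictly positive profiles with base in $\mathcal B$. There are maps $T_1,\dots,T_{36}$ and a nonempty compact $C\subseteq\Omega$ such that:*

*(i) each $T_i$ is either the map of (SS) for some $P_j$, or a map of (I) in which $X$ is a single predicate and one of $X\cup Z$, $Y\cup Z$ contains $\{S,U,V\}$;*

*(ii) $T_{36}\circ\cdots\circ T_1$ maps $C$ into its interior relative to $\Omega$;*

*(iii) $T_1p\ne p$ for all $p\in C$.*

**Proof:** To *redraw $R$ from $Z$* is to apply the map of (I) with $X=\{R\}$ and this $Z$. It keeps the joint distribution of the other predicates, and draws $R$ from its old conditional distribution given $Z$.

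A *round from $U$ to $V$ with target $P_j$* consists of nine maps. Call the other three $P_h$ the *helpers*.

1. Redraw $U$ from $\{S,V\}$.
2. Redraw each helper in turn from $\{P_j,S,V\}$.
3. Apply the map of (SS) for $P_j$.
4. Redraw each of $P_1,\dots,P_4$ in turn from $\{V\}$.

A round from $V$ to $U$ interchanges these two predicates. Our 36 maps are four rounds in alternating directions, starting from $U$, with targets $P_1,P_2,P_3,P_4$. They satisfy (i), and so preserve the base. Let $F$ be their composition.

For a base $b$ and an array $e=(e_{i,t})$, with $1\le i\le4$ and $t\in\{0,1\}$, define a profile $q[b,U,e]$ as follows. Its base is $b$. Given $S,U,V$, the $P_i$ are independent, and $P_i\ne U$ with probability $e_{i,U}$. Thus the $P_i$ are noisy copies of $U$, with *errors* $e$. Define $q[b,V,e]$ similarly. Whatever its input, step 4 produces a profile of this form.

*The ideal base.* Put $\sigma=10^{-4}$. Let $b_0$ be the base in which $S$ has proportion $\sigma$, the predicates $U,V$ are independent fair bits inside $S$, and $U=V$ is a fair bit outside $S$. It is symmetric in $U$ and $V$, and each of them is independent of $S$.

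*One round.* Start from $q[b_0,U,e]$, where $0<e_{i,t}\le\delta=0.01$. Let $f_i(x\mid t)$ be the probability that $P_i=x$ when the bit that it copies is $t$.

Outside $S$, steps 1 and 2 change nothing. There the $P_i$ are already independent noisy copies of $V$.

Inside $S$, step 1 makes the $P_i$ independent of $(U,V)$. They are then distributed as independent noisy copies of a hidden fair bit $\xi$. In this distribution, each $P_i$ takes each value with probability at least $(1-\delta)/2$. Let $a(t)$ be the probability that $P_j=t$, and let $a_h(x\mid t)$ be the probability that $P_h=x$ given $P_j=t$. The probability that $\xi=t$ given $P_j=t$ is
$$\frac{1-e_{j,t}}{1-e_{j,t}+e_{j,1-t}}\ge1-\delta .$$
Consequently
$$a_h(x\mid t)\ge(1-\delta)f_h(x\mid t),\qquad a_h(1-t\mid t)\le2\delta.\tag{3}$$

After step 2, the probability inside $S$ that $P_j=t$ and that the helpers have values $\vec x$ is
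$$W_t(\vec x)=a(t)\prod_ha_h(x_h\mid t),$$
still independently of $(U,V)$. Under this distribution, the majority of the helpers differs from $P_j$ with probability at most $3(2\delta)^2$. Hence
$$\sum_{\vec x}\min\{W_0(\vec x),W_1(\vec x)\}\le12\delta^2.\tag{4}$$

Step 3 changes nothing inside $S$. Outside $S$, it leaves the helpers as noisy copies of $V$, and sets $P_j=t$ with probability $W_t(\vec x)/(W_0(\vec x)+W_1(\vec x))$. By (3) and the bound on $a(t)$,
$$\prod_hf_h(x_h\mid t)\le2(1-\delta)^{-4}\,W_t(\vec x).$$
Using (4), the probability that $P_j\neq t$, given $V=t$ and $S=0$, is therefore
$$\sum_{\vec x}\prod_hf_h(x_h\mid t)\,\frac{W_{1-t}(\vec x)}{W_0(\vec x)+W_1(\vec x)}\le\frac{24\delta^2}{(1-\delta)^4}<0.003 .$$

Step 4 produces $q[b_0,V,e']$. Each new error is the average of the corresponding errors outside and inside $S$, with weights $1-\sigma$ and $\sigma$. Steps 2 and 3 did not change the joint distribution of any $P_i$ with $V$ inside $S$. So
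$$e'_{j,t}\le0.003+\sigma,\qquad e'_{h,t}\le e_{h,t}+\sigma\ \text{ for each helper},\qquad e'_{i,t}\ge\sigma(1-\delta)/2\ \text{ for all } i.\tag{5}$$

*Four rounds.* Let $\mathcal E=[10^{-5},\,0.005]^8$, and start from $q[b_0,U,e]$ with $e\in\mathcal E$. By (5), all errors stay positive and at most $0.0054<\delta$, so the analysis applies to every round. Each $P_i$ is the target once. All final errors are therefore at most $0.003+4\sigma=0.0034$, and they exceed $10^{-5}$. Thus the final array lies in the interior of $\mathcal E$.

*Perturbing the base.* Let $O$ be the open subset of $\Delta$ on which every atom with $S=1$ is positive. Each $T_i$ maps $O$ continuously into itself. For $p\in O$ with base $b$, we have $F(p)=q[b,U,e(p)]$, where $e(p)$ is continuous in $p$.

The set $\{q[b_0,U,e]:e\in\mathcal E\}$ is a compact subset of $O$. On it, $e(p)$ is interior to $\mathcal E$. Also $T_1p\ne p$ there, since step 1 lowers the probability that $P_1=U$ inside $S$ from above $0.99$ to $1/2$. Both facts persist on an open neighborhood $O'\subseteq O$ of this set.

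Choose a small rational box $\mathcal B$ of strictly positive bases, with nonempty interior, so close to $b_0$ that
$$C'=\{q[b,U,e]:b\in\mathcal B,\ e\in\mathcal E\}\subseteq O'.$$
This is a compact subset of the locally compact space $\Omega$. Let $C$ be a compact neighborhood of $C'$ in $\Omega\cap O'$. Then $F(C)\subseteq C'$, which proves (ii), and (iii) holds because $C\subseteq O'$. ∎

**Proof of Theorem 9:** Each $T_i$ maps $\Omega$ continuously into itself. Interiors below are relative to $\Omega$. Let $O_{36}$ be the interior of $C$, and put $O_{i-1}=\Omega\cap T_i^{-1}(O_i)$. By (ii), $C\subseteq O_0$. Starting with $C_0=C$, choose a compact neighborhood $C_i\subseteq O_i$ of $T_i(C_{i-1})$ for $1\le i\le35$, and put $C_{36}=C$. Then $T_i(C_{i-1})$ lies in the interior of $C_i$ for every $i$.

By compactness there is $r>0$ such that, for every $i$, any profile with base in $\mathcal B$ and within $r$ of $T_i(C_{i-1})$ lies in $C_i$. Using (iii), choose
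$$0<\varepsilon<\min\Big\{r/2,\ \min_{p\in C}|p-T_1p|\Big\}.$$

For each $i$ and each $p\in C_{i-1}$, form a knowledge base saying that the base is in $\mathcal B$ and that each item of data for $T_i$ lies in a short rational interval. Take each interval to have a positive lower endpoint and to contain the value at $p$ in its interior. By (i), this knowledge base and $T_i$ form an instance. Its profiles include a neighborhood of $p$ in $\Omega$. Since $\Omega$ is convex with nonempty interior in $\Delta$, it is satisfiable for all large $N$.

Since $T_i$ is a continuous function of positive data, we can make the intervals so short that $|T_ip_w-T_ip|<r/2$ in every model $w$. Finitely many of these knowledge bases cover $C_{i-1}$. Call them the instances of *stage $i$*. Our list consists of the instances of all 36 stages, and (a) holds.

Suppose that $w$ satisfies all the implications, and also a knowledge base of stage $i$. Then $|p_w-T_ip_w|<r/2$, so $p_w\in C_i$. If $i<36$, it follows that $w$ satisfies a knowledge base of stage $i+1$. Continuing, we obtain $p_w\in C_{36}=C_0$. So $w$ satisfies a knowledge base of stage 1, and $|p_w-T_1p_w|<\varepsilon$. Since $p_w\in C$, this contradicts the choice of $\varepsilon$. This proves (b).

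Finally, let $A=\bigvee_jKB^j$. By (b),
$$\Pr(A)\le\sum_j\Pr(KB^j\wedge\neg G^j)\le\Pr(A)\sum_j\Pr(\neg G^j\mid KB^j).$$
Divide by $\Pr(A)$. Neither the list nor $\varepsilon$ depends on $N$, so the $n$ terms cannot all tend to $0$. ∎

Part (b) does not mention a prior, so it also applies outside the Bayesian setting. Consider consequence relations between properties of worlds that obey the preferential rules, System P, of (KLM90).

**Corollary 11:** *If a preferential consequence relation infers $G^j$ from $KB^j$ for each instance in Theorem 9, then it infers a contradiction from the satisfiable knowledge base $A=\bigvee_jKB^j$.*

**Proof:** In System P, if $\chi$ is inferred from $A\wedge\theta$, then $\theta\Rightarrow\chi$ is inferred from $A$. Since $A\wedge KB^j$ is equivalent to $KB^j$, each $KB^j\Rightarrow G^j$ is inferred from $A$, as is $A$ itself. So is their conjunction, which is unsatisfiable by (b). ∎

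Our results have limits. We have treated only unary predicates, and we do not know whether fewer than seven suffice for Theorem 9. Theorem 3 does not say how belief is divided when $K^*$ has several points. Like random propensities, the random-aspects method cannot tell a deliberate sample from any other class, so the concern in (BGHK96) that it may generalize too readily still applies.

The method also does not always defer to the narrowest reference class, but no method satisfying (S) and (1) can. Add to **A**–**C** the statement that between 40% and 60% of unsurveyed people cough. By (S), this statement already had limiting probability 1. The degree of belief that Dana coughs therefore remains 0.9, outside the interval.

In conclusion, the failure to learn correlations was a feature of the priors that had been tried, and a prior that depends on the domain size can repair it while keeping irrelevance. The conflict between irrelevance and stratified sampling cannot be repaired by any prior. An agent that reasons by conditioning must restrict one of these two patterns.
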